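# A short proof of the sparsity estimate for Basis Pursuit regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the projection of a random datum onto the $\tau$ level set of the Basis Pursuit energy of a finite family which positively spans $\mathbb{R}^N$. The datum is uniformly distributed in a set lying between two centered balls of some norm. The projection is taken in a norm for which it is unique, for instance a strictly convex one. A theorem of Malgouyres gives bounds of order $\tau^{L-1}$, as $\tau\to0$, on the probability that the sparsest non-negative decomposition of the projection has $L$ terms.

We give a short, self-contained proof of this theorem, based on one application of Fubini's theorem and one of Carathéodory's. It uses no differentiability, and it yields explicit bounds for every $\tau$.

*Key words:* basis pursuit, sparse representation, polytopes, metric projection, Steiner formula

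## 1 Introduction

We are concerned with the optimization problem

$$(P):\qquad \text{minimize } D(w-u_0)\ \text{ over the } w\in\mathbb{R}^N \text{ such that } E(w)\le\tau .$$

Here $u_0$ is the datum, $\tau>0$, $D$ is a norm, and

$$E(u)=\max_{\psi\in\mathcal D}\langle u,\psi\rangle \tag{1}$$

for a finite set $\mathcal D\subset\mathbb{R}^N$ such that $E(u)>0$ whenever $u\neq0$. The main example is the energy of Basis Pursuit [1], which is used because it tends to produce solutions with short decompositions.

Malgouyres quantified this tendency in [2, Theorem 3]. Let the datum be uniform in a set $\mathcal A$, of volume $\mathbb L(\mathcal A)$, which lies between the centered balls of radii $\tau_1\le\tau_2$ of a norm. Then the probability that the sparsest non-negative decomposition of the solution has $L$ terms lies, up to $o(\tau^{L-1})$, between

$$C_L\,\tau^{L-1}\frac{\tau_1^{N-L+1}}{\mathbb L(\mathcal A)}\qquad\text{and}\qquad C_L\,\tau^{L-1}\frac{\tau_2^{N-L+1}}{\mathbb L(\mathcal A)} .$$

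In [2], $D$ is continuously differentiable away from $0$ and has curved level sets. We only assume that $(P)$ has a unique solution, which the statement in [2] presupposes.

The proof in [2], the only one we know of, has two layers. The first (Propositions 1–3, Theorem 2 and Corollary 1 there) constructs a set $\mathcal D$ for the Basis Pursuit energy and relates sparsity to the *rank*, that is, the codimension of the face containing the solution. The second is imported from the report [3], which we know only through [2]. It consists of an estimate for the law of the rank (see also [4]) and a separate result saying that negligible subsets of a face are reached with probability zero. Below, the second layer is replaced by a single inequality, proved in full. The first reduces to Carathéodory's theorem and a dimension count.

The ideas have precedents. Cutting space into pieces of the form "face plus cone" and measuring them by Fubini's theorem is the classical proof of Steiner's formula for polytopes [5, Section 4.2]. Local Steiner formulas for non-Euclidean distances are developed in [6,7]. Trapping the set to be measured between two sets of known volume, by the triangle inequality, is the device of Malgouyres and Nikolova [8, Proposition 1] for the $\ell^0$ problem. Euclidean normal cones and Steiner's formula are applied to an $\ell^1$ relaxation with random data in [9]. The dimension count is the one in [2, Corollary 1]. Our contribution is to combine these ideas into a direct proof.

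Apart from Fubini's theorem, that proof quotes only two facts [10, Theorems 19.1 and 17.1].

- *Weyl:* the convex hull of a finite subset of $\mathbb{R}^N$ is a finite intersection of closed half-spaces.
- *Carathéodory:* a convex combination of points of a $d$-dimensional affine space is a convex combination of at most $d+1$ of these points.

The plan is the following.

- Section 2 estimates the probability that the solution falls in a given part of a face, for any energy of the form (1).
- Section 3 deduces the sparsity estimate (Theorem 2). It also recovers [2, Theorem 4], on the almost sure agreement of $\ell^1$-minimal and sparsest decompositions.
- Section 4 is a remark on the constants, and is not needed for the proofs.

## 2 A likelihood estimate on each face

We write $\mathcal L_g(r)=\{u:\ g(u)\le r\}$ and $t_+=\max(t,0)$. Lebesgue measure on a $d$-dimensional affine subspace is denoted by $\mathbb L_d$, with $\mathbb L_0$ the counting measure and $\mathbb L=\mathbb L_N$. Two hypotheses are in force throughout.

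**(H1)** $D$ is a norm and, for all $u_0$ and $\tau>0$, problem $(P)$ has exactly one solution $u_s$.

**(H2)** $f$ is a norm, $0<\tau_1\le\tau_2$, and $\mathcal A$ is a measurable set with $\mathcal L_f(\tau_1)\subset\mathcal A\subset\mathcal L_f(\tau_2)$. The datum $U$ is uniform in $\mathcal A$, and $U_s$ is the corresponding solution.

Hypothesis (H1) holds whenever the unit sphere of $D$ contains no segment, since the midpoint of two distinct solutions would do better than both. We set $M=\max\{f(x):\ E(x)=1\}$.

If $E(u_s)<\tau$, then $u_s$ is a local, hence global, unconstrained minimizer of the convex function $D(\cdot-u_0)$. So $u_s=u_0$, and

$$\mathbb P\big(E(U_s)<\tau\big)\le \tau^N\,\mathbb L(\mathcal L_E(1))/\mathbb L(\mathcal A). \tag{2}$$

To treat the case $E(u_s)=\tau$, we group the points $x$ with $E(x)=1$ according to their active set $\{\psi\in\mathcal D:\ \langle x,\psi\rangle=1\}$. The finitely many classes are called *cells*. They are the relatively open faces of $\mathcal L_E(1)$, called facets in [2]. Fix a cell $G$, with active set $\mathcal F\ne\emptyset$, and put

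$$\begin{aligned}
H&=\{x:\ \langle x,\psi\rangle=1 \text{ for all }\psi\in\mathcal F\},\\
V&=\{v:\ \langle v,\psi\rangle=0 \text{ for all }\psi\in\mathcal F\},\\
T&=\{v:\ \langle v,\psi\rangle\le0 \text{ for all }\psi\in\mathcal F\}.
\end{aligned}$$

The affine space $H$ is a translate of $V$ and does not contain $0$. The cell $G$ is bounded, and it is open in $H$, where it is defined by the strict inequalities $\langle x,\psi\rangle<1$ for $\psi\in\mathcal D\setminus\mathcal F$. Its dimension is $d=\dim V\le N-1$. Let $q$ be the orthogonal projection onto $V^\perp$, and let

$$R=\{z:\ D(z)\le D(z-v)\text{ for all } v\in T\}.$$

This set is closed, and $tR=R$ for all $t>0$ because $tT=T$.

**Proposition 1**

1. *Let $\tau>0$, $x\in G$ and $z\in\mathbb{R}^N$. The point $\tau x$ solves $(P)$ for the datum $\tau x+z$ if and only if $z\in R$.*
2. *The map $q$ is one-to-one on $R$.*

**Proof.** The constraints indexed by $\mathcal D\setminus\mathcal F$ are slack at $\tau x$, so the convex sets $\mathcal L_E(\tau)$ and $\tau x+T$ coincide near $\tau x$. A local minimizer of a convex function on a convex set is global. Hence $\tau x$ minimizes $D(\cdot-\tau x-z)$ on the first set if and only if it does so on the second, that is, if and only if $z\in R$.

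Now let $z,z'\in R$ with $v=z-z'\in V$. Choose $x\in G$ and $\varepsilon>0$ such that $x+\varepsilon v\in G$. By the first statement with $\tau=1$, both $x$ and $x+\varepsilon v$ solve $(P)$ for the datum

$$x+\varepsilon z=(x+\varepsilon v)+\varepsilon z'.$$

So $v=0$ by (H1). □

The set $Z=R\cap\mathcal L_f(1)$ is compact. We define $c_G=\mathbb L_{N-d}(q(Z))$.

**Theorem 1** *Assume (H1) and (H2). Let $G$ be a cell of dimension $d$, and let $S$ be $G$ or its intersection with a closed set. For every $\tau>0$,*

$$c_G\,\mathbb L_d(S)\,\tau^d(\tau_1-M\tau)_+^{N-d}\ \le\ \mathbb L(\mathcal A)\,\mathbb P(U_s\in\tau S)\ \le\ c_G\,\mathbb L_d(S)\,\tau^d(\tau_2+M\tau)^{N-d}.$$

**Proof.** The sets $\tau S+R$ and $\tau S+rZ$, for $r>0$, are countable unions of compact sets, hence measurable. By Proposition 1, $u_s\in\tau S$ if and only if $u_0\in\tau S+R$. So the middle term is the volume of $\mathcal A\cap(\tau S+R)$.

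We have $rZ=R\cap\mathcal L_f(r)$, and $|f(\tau x+z)-f(z)|\le M\tau$ for $x\in S$. Therefore

$$\tau S+(\tau_1-M\tau)Z\ \subset\ \mathcal A\cap(\tau S+R)\ \subset\ \tau S+(\tau_2+M\tau)Z .$$

The first inclusion is asserted when $M\tau<\tau_1$; otherwise the lower bound is trivial. It remains to show that

$$\mathbb L(\tau S+rZ)=c_G\,\mathbb L_d(S)\,\tau^d r^{N-d}. \tag{3}$$

Write $\tau H=a+V$. For $y\in V^\perp$, the slice of $\tau S+rZ$ by $a+y+V$ is the union of the sets $\tau S+z$ over the $z\in rZ$ with $q(z)=y$. Since $q$ is one-to-one on $R$, this slice is a single translate of $\tau S$ if $y\in r\,q(Z)$, and is empty otherwise. Fubini's theorem gives (3). □

For $L\in\{1,\dots,N\}$, let $\Sigma_L$ be the union of the cells of dimension $L-1$, and set

$$C_L=\sum_{\dim G=L-1}c_G\,\mathbb L_{L-1}(G).$$

These constants are finite and non-negative, and they depend only on $E$, $D$ and $f$. Taking $S=G$ in Theorem 1 and summing over the cells, we get

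$$C_L\tau^{L-1}(\tau_1-M\tau)_+^{N-L+1}\le\mathbb L(\mathcal A)\,\mathbb P(U_s\in\tau\Sigma_L)\le C_L\tau^{L-1}(\tau_2+M\tau)^{N-L+1}. \tag{4}$$

The points of $\tau\Sigma_L$ are the points of $\{E=\tau\}$ of rank $N-L+1$. So (2) and (4) already contain the rank estimate of [3], as stated in [2, Theorem 1].

## 3 The Basis Pursuit energy

Let $\mathcal B=(\varphi_j)_{j\in J}$ be a finite family in $\mathbb{R}^N$ such that, for every $u$, the set of non-negative decompositions

$$\mathcal C(u)=\Big\{\alpha\in[0,\infty)^J:\ u=\sum_{j\in J}\alpha_j\varphi_j\Big\}$$

is not empty. The energy and the sparsity of $u$ are

$$E(u)=\min_{\alpha\in\mathcal C(u)}\sum_{j\in J}\alpha_j,\qquad s(u)=\min_{\alpha\in\mathcal C(u)}\#\{j:\ \alpha_j\ne0\}. \tag{5}$$

For $t>0$ we have $E(tu)=tE(u)$ and $s(tu)=s(u)$.

The set $\mathcal L_E(1)$ is the convex hull of $\mathcal B\cup\{0\}$. It is bounded, and it has $0$ in its interior because it contains a positive multiple of every vector. By Weyl's theorem it equals $\{x:\ \langle x,\psi\rangle\le1\text{ for all }\psi\in\mathcal D\}$ for some finite $\mathcal D$. By homogeneity, $E$ has the form (1), and Section 2 applies. We do not need to know $\mathcal D$.

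**Proposition 2** *Let $G$ be a cell of dimension $d$. Let $X_G$ be the set of points of $G$ lying in a linear subspace spanned by at most $d$ elements of $\mathcal B$.*

1. *Every $x\in G$ has a decomposition $\alpha\in\mathcal C(x)$ with $\sum_j\alpha_j=E(x)$ and at most $d+1$ non-zero coordinates.*
2. *We have $\mathbb L_d(X_G)=0$, and $s(x)=d+1$ for all $x\in G\setminus X_G$.*

**Proof.** Take $\alpha\in\mathcal C(x)$ with $\sum_j\alpha_j=E(x)=1$. For $\psi\in\mathcal F$, the numbers $\langle\varphi_j,\psi\rangle$ are at most $1$, and their average with weights $\alpha_j$ is $\langle x,\psi\rangle=1$. So $\varphi_j\in H$ whenever $\alpha_j>0$. Carathéodory's theorem in $H$ gives the first statement.

Since $0\notin H$, the linear span of $H$ has dimension $d+1$. Each of the finitely many subspaces defining $X_G$ therefore meets $H$ in a proper, possibly empty, affine subspace of $H$. Hence $\mathbb L_d(X_G)=0$. On $G\setminus X_G$ we have $s\ge d+1$ by definition, and $s\le d+1$ by the first statement. □

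This leads to the main result.

**Theorem 2** *Let $E$ be given by (5), and assume (H1) and (H2). For $L\in\{1,\dots,N\}$ and $\tau>0$, write $p_L(\tau)=\mathbb P\big(E(U_s)=\tau\text{ and }s(U_s)=L\big)$. Then*

$$C_L\,\tau^{L-1}\frac{(\tau_1-M\tau)_+^{N-L+1}}{\mathbb L(\mathcal A)}\ \le\ p_L(\tau)\ \le\ C_L\,\tau^{L-1}\frac{(\tau_2+M\tau)^{N-L+1}}{\mathbb L(\mathcal A)} .$$

*In particular, as $\tau\to0$,*

$$C_L\,\tau^{L-1}\frac{\tau_1^{N-L+1}}{\mathbb L(\mathcal A)}+O(\tau^L)\ \le\ p_L(\tau)\ \le\ C_L\,\tau^{L-1}\frac{\tau_2^{N-L+1}}{\mathbb L(\mathcal A)}+O(\tau^L),$$

*and these asymptotic bounds also hold for $\mathbb P(s(U_s)=L)$.*

**Proof.** Theorem 1 with $S=X_G$ gives $\mathbb P(U_s\in\tau X_G)=0$ for every cell $G$. By Proposition 2, the event defining $p_L(\tau)$ thus coincides, up to a null set, with $\{U_s\in\tau\Sigma_L\}$. So the first bounds are (4), and the second follow by expanding the powers. By (2), dropping the condition $E(U_s)=\tau$ changes the probability by $O(\tau^N)$, which is $O(\tau^L)$. □

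The event defining $p_L(\tau)$ is the one denoted by $P_L(U_s)$ in [2]. Theorem 2 therefore contains [2, Theorem 3], with the remainder $o(\tau^{L-1})$ improved to $O(\tau^L)$. The same ingredients give [2, Theorem 4].

**Theorem 3** *Under the hypotheses of Theorem 2, fix $\tau>0$. Almost surely, some minimizer in the definition of $E(U_s)$ has exactly $s(U_s)$ non-zero coordinates. In particular, if these minimizers are always unique, the one for $U_s$ is almost surely a sparsest non-negative decomposition of $U_s$.*

**Proof.** On the event $E(U_s)=\tau$, the point $U_s/\tau$ almost surely lies in some $G\setminus X_G$, and Proposition 2 applies. On the complementary event, $U_s=U$. Almost surely, $U$ lies in no subspace spanned by fewer than $N$ elements of $\mathcal B$, so $U\neq0$ and $s(U)\ge N$. Proposition 2 applied to $U/E(U)$ then gives a minimizer with at most $N$ non-zero coordinates. □

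## 4 Remark

The constants $C_L$ are in fact positive. Take first $f=D$, and write $Q=\mathcal L_E(1)$ and $K=\mathcal L_D(1)$. Sorting the points of $\tau Q+rK$ by the position of their projection splits this set into the interior of $\tau Q$ and the sets $\tau G+rZ$, one for each cell. By (3),

$$\mathbb L(\tau Q+rK)=\tau^N\,\mathbb L(Q)+\sum_{L=1}^N C_L\,\tau^{L-1}r^{N-L+1}.$$

Thus $C_L$ is $\binom{N}{L-1}$ times the mixed volume of $L-1$ copies of $Q$ and $N-L+1$ copies of $K$. Mixed volumes of convex bodies with interior points are positive [5, Section 5.1].

For a general $f$, choose $\rho>0$ with $\rho K\subset\mathcal L_f(1)$. Then $C_L$ is at least $\rho^{N-L+1}$ times its value for $f=D$. Under (H1) and (H2), the probability $p_L(\tau)$ is therefore of exact order $\tau^{L-1}$ as $\tau\to0$.
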